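\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PX}{\mathcal{P}_{\mathbf{X}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vom}{\boldsymbol{\omega}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\veps}{\boldsymbol{\epsilon}}

\title{A Short Convergence Proof for the\\ Markovian Incremental Stochastic Subgradient Algorithm}
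\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short convergence proof is given for the Markovian incremental stochastic subgradient algorithm of Massambone, Costa and Helou. A block of iterations of fixed length is treated as one inexact subgradient step, and its error is bounded by the law of large numbers. No mixing estimate, martingale or Poisson equation is needed, and periodic or transient states call for no extra work. The original theorem requires a correction: the weights of the function being minimized are the visit frequencies that the chains realize, and the Ces\`aro weights are only their expectation. We show that the original statement holds for exactly those chains for which the two agree. Our proof covers all chains, and widens the range of stepsize exponents from $(2/3,1]$ to $(0,1]$.

\noindent\textbf{keywords:} Incremental subgradient method, Markov chains, law of large numbers, convex optimization.
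\end{abstract}

\section{Introduction}

Incremental subgradient methods minimize a weighted sum of convex functions by working on one summand at a time. When the summands are taken in cyclic order, the analysis is elementary~\cite{nedic01}: the iterate hardly moves during a cycle, so a cycle is almost a subgradient step for the whole sum. In a network it is more natural to let a Markov chain pick the next summand~\cite{ram09,johansson09}. Massambone, Costa and Helou~\cite{mch} run several such chains in parallel, and allow periodicity, transient states and more than one recurrent class. Their main result, \cite[Theorem~1]{mch}, asserts that the method minimizes $\sum_i\omega_if_i$, where $\vom$ is the average of the Ces\`aro limiting distributions of the chains.

Two techniques dominate the analysis of Markovian methods. The first conditions on a distant past iterate and balances the delay against a mixing rate~\cite{ram09,duchi12,sun18,fort26}. This is the route of~\cite{mch}, where periodic and transient states make it long. The second solves a Poisson equation and splits the sampling error into a martingale and remainder terms~\cite{bmp90,paul26,biyikoglu26}.

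We go back to the cyclic argument of Nedi\'c and Bertsekas~\cite[Lemma~2.1]{nedic01}. A long block of steps of a Markov chain contains each summand in nearly the right proportion, so it can play the part of a cycle. The resulting error depends on the visit counts alone. The dependence between the iterates and the chains, which both techniques above are designed to control, therefore never has to be examined. Averaging the noise over windows is itself a classical device of stochastic approximation~\cite{kushner03}, and Lu, Meng and De~Sa~\cite{lu22} obtain rates for stochastic gradient descent from quantitative bounds on such averages. Our point is that, for the present theorem, one fixed window length and no rate at all are enough.

Our contributions are these. (a) We prove convergence for arbitrary finite chains, under the hypotheses of~\cite{mch} or weaker ones, with the realized visit frequencies $\vw$ as weights (Theorem~\ref{thm1}). (b) We show that \cite[Theorem~1]{mch} is false as literally stated, and that it is true for a given family of chains if and only if $\vw=\vom$ almost surely (Theorem~\ref{thm2}). Thus (a) contains the original theorem for every family of chains for which that theorem holds. That a stochastic approximation scheme remembers the ergodic class of its noise has also been observed by Borkar~\cite{borkar26}, in a different setting.

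Section~\ref{sec:alg} recalls the problem and the method, and Section~\ref{sec:conv} contains the proofs. Section~\ref{sec:ex} illustrates the correction and Section~\ref{sec:concl} concludes. The textbook fact about Markov chains on which we rely is stated in the Appendix.

\section{The Algorithm}\label{sec:alg}

\subsection{Problem formulation}

Let $\II=\{1,\dots,m\}$, let $f_i:\R^n\to\R$ be convex for $i\in\II$, and let $\X\subseteq\R^n$. Each probability vector $\vp\in\R^m$ defines an objective function, an optimal value and an optimal set:
\[
f_{\vp}:=\sum_{i\in\II}p_if_i,\qquad
f_{\vp}^*:=\inf_{\vx\in\X}f_{\vp}(\vx),\qquad
\X_{\vp}^*:=\{\vx\in\X: f_{\vp}(\vx)=f_{\vp}^*\}.
\]

\subsection{Algorithm description}

Let $s_1,\dots,s_M$ be time-homogeneous Markov chains on $\II$ with a common transition matrix $P$ and arbitrary initial distributions. Let $\delta$ be the least common multiple of the periods of the recurrent classes of $P$. Starting from $\vx^0\in\X$, the Markovian incremental stochastic subgradient algorithm (MISSA) of~\cite{mch} takes one noisy subgradient step for each chain, averages the results and projects onto $\X$. That is,
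\begin{equation}\label{missa}
\vx^{k+1}=\PX\big(\vx^k-\lambda_k(\bar\vg^k+\bar\veps^k)\big),\qquad
\bar\vg^k:=\frac1M\sum_{\ell=1}^M\vg^k_{s_\ell(k+1)},\qquad
\bar\veps^k:=\frac1M\sum_{\ell=1}^M\veps^{k+1}_{s_\ell(k+1)},
\end{equation}
where $\PX$ is the Euclidean projection, the subgradients $\vg_i^k\in\partial f_i(\vx^k)$ are chosen measurably, and the $\veps_i^{k+1}$ are random errors. In particular,
\[
\bar\vg^k\in\partial h_k(\vx^k),\qquad\text{where}\quad h_k:=\frac1M\sum_{\ell=1}^Mf_{s_\ell(k+1)}.
\]

\section{Convergence analysis}\label{sec:conv}

\subsection{Assumptions}

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$-norm, $d(\vx,S)$ is the Euclidean distance from $\vx$ to a set $S$, and $\ve_1,\dots,\ve_m$ is the standard basis of $\R^m$.

\begin{assumption}\label{a1}
The feasible set $\X$ is a nonempty compact convex set.
\end{assumption}

Let $D$ be the diameter of $\X$, and let $C$ bound the norms of the subgradients of all the $f_i$ on $\X$. Then every $f_i$, and hence every $h_k$, is $C$-Lipschitz on $\X$.

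\begin{assumption}\label{a2}
There are numbers $\nu_k\ge0$ with $\EE\|\veps_i^k\|^2\le\nu_k^2$ for all $i\in\II$ and $k\ge1$.
\end{assumption}

\begin{assumption}\label{a3}
$\nu:=\sup_k\nu_k<\infty$ and $\sum_{k\ge0}\lambda_k\nu_{k+1}<\infty$.
\end{assumption}

These follow from the three assumptions of~\cite{mch}. There the moment bound is conditional on the past, and the series in Assumption~\ref{a3} is written separately for each residue of $k$ modulo $\delta$. We assume no independence among the chains, or between the chains and the errors. Since $\|\bar\veps^k\|^2\le\sum_i\|\veps_i^{k+1}\|^2$, we have $\EE\|\bar\veps^k\|^2\le m\nu_{k+1}^2$. With $G:=C+\sqrt m\,\nu$ and $\rho_k:=2D\lambda_k\EE\|\bar\veps^k\|$, it follows that
\begin{equation}\label{noise}
\EE\|\bar\vg^k+\bar\veps^k\|^2\le G^2\qquad\text{and}\qquad\sum_{k\ge0}\rho_k<\infty.
\end{equation}

\subsection{Analysis}

With probability $1$, a chain $s$ on $\II$ enters a recurrent class and stays there. Write $\vpi(s)\in\R^m$ for the stationary distribution of that class, and define
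\[
\vw:=\frac1M\sum_{\ell=1}^M\vpi(s_\ell),\qquad
\vu_{t,L}:=\frac1{ML}\sum_{\ell=1}^M\sum_{k=1}^{L}\ve_{s_\ell(t+k)}.
\]
The vector $\vu_{t,L}$ lists the frequencies with which the summands are used in iterations $t,\dots,t+L-1$. By Proposition~\ref{lln} in the Appendix, $\vu_{0,L}\to\vw$ almost surely. The Ces\`aro weights of~\cite{mch} are
\[
\vom:=\lim_{L\to\infty}\EE\,\vu_{0,L}=\EE\,\vw .
\]
So $\vw=\vom$ whenever each chain can reach only one recurrent class from its initial distribution. This allows transient states, periodic classes, and different classes for different chains.

\begin{theorem}\label{thm1}
Let $\{\vx^k\}$ be generated by \eqref{missa} with
\[
\lambda_k=\frac{a}{(\lfloor k/\delta\rfloor+1)^\xi},\qquad a>0,\quad 0<\xi\le1,
\]
and let Assumptions \ref{a1}--\ref{a3} hold. Then, with probability $1$,
\begin{equation}\label{claim}
\liminf_{k\to\infty}f_{\vw}(\vx^{\delta k})=f_{\vw}^*
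\qquad\text{and}\qquad
\liminf_{k\to\infty}d(\vx^{\delta k},\X_{\vw}^*)=0.
\end{equation}
\end{theorem}

Theorem~1 of~\cite{mch} is this statement with $2/3<\xi\le1$ and with $\vom$ in place of $\vw$. The next result, which is not used in the proof of Theorem~\ref{thm1}, shows that the change of weights cannot be avoided.

\begin{theorem}\label{thm2}
Fix the chains $s_1,\dots,s_M$. The assertion of \cite[Theorem~1]{mch} holds for all admissible functions, feasible sets, errors and stepsizes if and only if $\vw=\vom$ with probability $1$.
\end{theorem}

We need two short lemmas. The first says that a long block has nearly the right frequencies, wherever it starts.

\begin{lemma}\label{lem1}
There are numbers $\eta_L\to0$ such that $\EE\|\vu_{t,L}-\vw\|_1\le\eta_L$ for all $t\ge0$ and $L\ge1$.
\end{lemma}

\begin{proof}
Let $\EE_i$ denote expectation for a chain $s$ with matrix $P$ started at $i$, and put
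\[
\eta_L:=\max_{i\in\II}\ \EE_i\Big\|\frac1L\sum_{k=1}^L\ve_{s(k)}-\vpi(s)\Big\|_1 .
\]
By Proposition~\ref{lln} and bounded convergence, $\eta_L\to0$. Averaging over the initial state shows that $\eta_L$ bounds the same expectation under any initial distribution. Apply this to the shifted chain $s_\ell(t+\cdot)$, which has matrix $P$ and ends in the same class as $s_\ell$. Then average over $\ell$ and use the triangle inequality.
\end{proof}

The second lemma says that a block acts as one subgradient step for $f_{\vw}$, with stepsize $L\lambda_t$. The vector $\vw$ takes finitely many values. Choosing one minimizer for each value gives a random point $\vy\in\X_{\vw}^*$. Put
\[
r_k:=\EE\|\vx^k-\vy\|^2,\qquad \Gamma_k:=\EE\big[f_{\vw}(\vx^k)-f_{\vw}^*\big]\ge0 .
\]

\begin{lemma}\label{lem2}
Under the hypotheses of Theorem~\ref{thm1}, for each fixed $L\ge1$ we have, as $t\to\infty$,
\begin{equation}\label{block}
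r_{t+L}\le r_t-2L\lambda_t\big(\Gamma_t-CD\eta_L-o(1)\big)+\sum_{k=t}^{t+L-1}\rho_k .
\end{equation}
\end{lemma}

\begin{proof}
The projection is nonexpansive, so $\|\vx^{k+1}-\vy\|^2\le\|\vx^k-\vy-\lambda_k(\bar\vg^k+\bar\veps^k)\|^2$. Expand the square, use $\bar\vg^k\in\partial h_k(\vx^k)$ and $\|\vx^k-\vy\|\le D$, and take expectations. By \eqref{noise},
\begin{equation}\label{step}
r_{k+1}\le r_k-2\lambda_k\EE\big[h_k(\vx^k)-h_k(\vy)\big]+\rho_k+G^2\lambda_k^2 .
\end{equation}
Let $t\le k<t+L$. The stepsizes are nonincreasing, so \eqref{missa} and \eqref{noise} give $\EE\|\vx^k-\vx^t\|\le GL\lambda_t$. Hence replacing $\vx^k$ by $\vx^t$, and then $\lambda_k$ by $\lambda_t$, changes the second term on the right of \eqref{step} by at most
\[
2CGL\lambda_t^2+2CD(\lambda_t-\lambda_{t+L}).
\]
Both this quantity and $G^2\lambda_k^2$ are $o(\lambda_t)$, because $\lambda_t\to0$ and $\lambda_{t+L}/\lambda_t\to1$. Now sum over the block. With $\vu:=\vu_{t,L}$ we have $\sum_{k=t}^{t+L-1}h_k=Lf_{\vu}$, and so
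\[
r_{t+L}\le r_t-2L\lambda_t\,\EE\big[f_{\vu}(\vx^t)-f_{\vu}(\vy)\big]+\sum_{k=t}^{t+L-1}\rho_k+o(\lambda_t).
\]
Finally, $|f_i(\vx^t)-f_i(\vy)|\le CD$ for every $i$. Therefore, on every sample path,
\begin{equation}\label{key}
f_{\vu}(\vx^t)-f_{\vu}(\vy)\ge f_{\vw}(\vx^t)-f_{\vw}^*-CD\|\vu-\vw\|_1 .
\end{equation}
Taking expectations and applying Lemma~\ref{lem1} gives \eqref{block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Suppose that $\gamma:=\liminf_k\Gamma_{\delta k}>0$. Fix a multiple $L$ of $\delta$ with $CD\eta_L<\gamma/2$. By Lemma~\ref{lem2}, for all large multiples $t$ of $L$,
\[
r_{t+L}\le r_t-\gamma L\lambda_t+\sum_{k=t}^{t+L-1}\rho_k .
\]
Since $\sum_j\lambda_{jL}=\infty$ and $\sum_k\rho_k<\infty$, this forces $r_{jL}\to-\infty$, which is impossible. So $\gamma=0$, and Fatou's lemma gives
\[
0\le\EE\Big[\liminf_{k\to\infty}\big(f_{\vw}(\vx^{\delta k})-f_{\vw}^*\big)\Big]\le\gamma=0 .
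\]
The random variable in brackets is nonnegative, so it vanishes almost surely. This is the first claim in \eqref{claim}. On a path where it holds, compactness gives a convergent subsequence of $\{\vx^{\delta k}\}$ along which $f_{\vw}$ tends to $f_{\vw}^*$. By continuity its limit lies in $\X_{\vw}^*$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Sufficiency follows from Theorem~\ref{thm1}. For necessity, let $\X$ be the probability simplex in $\R^m$, and take $f_i(\vx)=\frac12\|\vx-\ve_i\|^2$, zero errors, $a=1/\delta$ and $\xi=1$. Then $f_{\vom}(\vx)-f_{\vom}^*=\frac12\|\vx-\vom\|^2$ and $\X_{\vom}^*=\{\vom\}$. As $\lambda_k\le1$, the projection is inactive and $\vx^{k+1}=\vx^k+\lambda_k(\vu_{k,1}-\vx^k)$. Since $(k+1)\lambda_k\to1$,
\[
(k+1)\vx^{k+1}-k\vx^k=\vu_{k,1}+o(1).
\]
Summing over $k<K$ and dividing by $K$ gives $\vx^K=\vu_{0,K}+o(1)$, so $\vx^K\to\vw$ almost surely. Both conclusions of \cite[Theorem~1]{mch} therefore fail almost surely on the event $\{\vw\ne\vom\}$.
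\end{proof}

\begin{remark}\label{rem:compare}
The argument in~\cite{mch}, which extends that of~\cite{ram09}, uses geometric convergence of $P^{\delta k}$, a decomposition by class and by phase, exponential bounds for transient states, and a growing delay tuned to the stepsize. That tuning is the source of the restriction $\xi>2/3$. Here all of these are replaced by Lemma~\ref{lem1} and the pathwise inequality~\eqref{key}.

The closest recent analysis we know that admits periodic chains is that of Biyikoglu and Srikant~\cite{biyikoglu26}. It needs a solution of the Poisson equation, bounds on that solution, and a three-term decomposition of the error with a martingale part. It also assumes a unique stationary distribution and Lipschitz continuity of the state-dependent part of the subgradient, and either may fail here.

Both approaches condition on the past, and so need a comparison point that is determined by the past. Our $\vy$ may depend on the future of the chains, which makes no difference in~\eqref{key}. On the other hand, mixing bounds and the Poisson equation can give convergence rates, which the theorem considered here does not assert.
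\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
Here is the smallest counterexample to the original statement. Take $m=2$, let $P$ be the identity matrix, and use one chain with uniform initial distribution. Let $\X=[-1,1]$, $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$ and $\lambda_k=1/(k+1)$, with no errors. All hypotheses of~\cite{mch} hold, including the requirement that each state be visited infinitely often with positive probability. We have $\vom=(\frac12,\frac12)$ and $\X_{\vom}^*=\{0\}$. But the chain never moves, so either $x^k=1$ for all $k\ge1$ or $x^k=-1$ for all $k\ge1$.

The faulty step is in the proof of \cite[Lemma~2]{mch}. There the expectation of $f_i(\vx^{\delta n(k)})-f_i(\vy)$, given the \emph{event} that a chain lies in a specified recurrent class, is replaced by the unconditional expectation. The two differ in this example, because the iterate reveals the class.
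\end{example}

\begin{example}
The nine-agent network of \cite[Subsection~2.2]{mch} has recurrent classes $\{1,2,3,4\}$ and $\{5,6,7\}$. With the initial distributions proposed there, the four chains end in the first class with probabilities $1$, $0$, $1/3$ and $1/10$. So $\vom$ gives this class mass $43/120$, whereas $\vw$ gives it a multiple of $1/4$. Hence $\vw\ne\vom$ almost surely, and the correction is needed.

In the experiments of \cite[Section~4]{mch}, by contrast, each chain starts inside a prescribed recurrent class. There $\vw=\vom$, and Theorem~\ref{thm1} gives the original conclusion unchanged. The same is true for every irreducible $P$, and so for the cyclic and the uniformly randomized methods.
\end{example}

\section{Conclusions}\label{sec:concl}

With diminishing stepsizes, convergence of MISSA follows from the classical proof for cyclic methods once cycles are replaced by long blocks. The chains enter only through the law of large numbers. The function minimized is weighted by the realized frequencies, so a user who wants prescribed weights should let each chain reach just one recurrent class. We have not treated the separate constant-stepsize bound of \cite[Theorem~2]{mch}.

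\appendix

\section{Preliminary results}

We use the strong law of large numbers for finite Markov chains in the following form; see \cite[Section~1.5 and Theorems~1.7.7 and~1.10.2]{norris97}. It does not require aperiodicity.

\begin{proposition}\label{lln}
Let $s$ be a time-homogeneous Markov chain on $\II$ with any initial distribution. With probability $1$, the chain enters a recurrent class and never leaves it, and
\[
\frac1L\sum_{k=1}^L\ve_{s(k)}\longrightarrow\vpi(s)\qquad(L\to\infty),
\]
where $\vpi(s)$ is the unique stationary distribution supported on that class.
\end{proposition}

For completeness we recall the reason. Transient states are visited finitely often and recurrent classes are closed. Once the chain is in a class with stationary distribution $\vpi$, the gaps between its visits to a state $i$ of that class are independent and identically distributed with mean $1/\pi_i$. By the ordinary strong law, $i$ is then visited with limiting frequency $\pi_i$.

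\end{document}
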